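\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A three stage allocation scheme of minimax order for the reliability of a large parallel-series system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the number of component tests needed to estimate the reliability of a parallel--series system with root mean squared error at most $\eps\le 1/4$, whatever the reliabilities of its independent components. The number and the sizes of the subsystems are arbitrary, and the answer is given for every limit on the number of sampling stages. A three stage design, with an unbiased product estimator, is within a constant factor of the best fully sequential procedure. Two stages do not suffice in general. For $n$ subsystems of $n$ components, $N=n^2$ and $\eps=N^{-1/8}$, the best designs with one, two and three stages need respectively of the order of $N^{5/4}$, $N^{9/8}$ and $N$ tests.
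\end{abstract}

\section{Introduction}

The reliability of a system is often estimated by testing its components, and the precision of the estimate depends on how the tests are shared between them; see Berry \cite{berry}. Since the best allocation depends on the unknown reliabilities, it has to be learned during the experiment. Rekab \cite{rekab} gave a sequential scheme for series systems. Benkamra, Terbeche and Tlemcani treated parallel--series systems, first with prescribed sample sizes for the subsystems \cite{btt11}, then with only the total sample size $T$ prescribed \cite{btt}, and also in a Bayesian framework \cite{bayes}. In \cite{btt}, the variance of the product estimator under any fixed allocation is bounded below by a quantity $Q$ of order $1/T$, and a hybrid two stage design is built to approach $Q$ as $T\to\infty$.

The reason given in \cite{btt} for sampling in stages is that a fully sequential scheme is impractical for large systems. Yet the analysis keeps the system fixed, and the pilot sample requires $T$ to be at least of the order of the fourth power of the largest subsystem size. This suggests a question. \emph{When the system is large, and the budget may allow only a few tests per component, what precision can be guaranteed, and how many stages does it take?}

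We answer it up to absolute constants. Consider $n$ parallel subsystems in series, with sizes $n_1\ge\dots\ge n_n$ and $N$ independent components in all. Put
\begin{equation}\label{D}
\Lambda=\max_j n_j\log(1+j),\qquad D=n+\Lambda .
\end{equation}
The largest value of $TQ$ turns out to be of order $D$. Let $\mathcal T_s(\eps)$ be the least budget with which an $s$ stage design guarantees a mean squared error at most $\eps^2$ for all component reliabilities, where $s=\infty$ stands for fully sequential designs. We prove that, for $0<\eps\le1/4$,
\begin{align}
\mathcal T_1(\eps)&\asymp \frac{N}{\eps^2},\label{m1}\\
\mathcal T_2(\eps)&\asymp \frac{D}{\eps^2}+\frac{N}{\eps},\label{m2}\\
\mathcal T_3(\eps)\asymp\mathcal T_\infty(\eps)&\asymp \frac{D}{\eps^2}+\sum_{j=1}^n n_j\left(1+\frac{\log(1/\eps)}{\log(2+j\eps^2)}\right).\label{m3}
\end{align}
For example, take $n$ subsystems of $n$ components and a budget of $t$ tests per component, with $t$ between a large constant and a small multiple of $\log n$. The best guaranteed mean squared error is of order $1/t$ with one stage and $1/t^2$ with two. With three stages or more it is $n^{-1+\Theta(1/t)}$. The largest value of $Q$ is of order $(\log n)/(tn)$, and no procedure reaches this order if $t=o(\log n)$.

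To our knowledge, earlier optimality results for this allocation problem concern a fixed system, and none of them gives (\ref{m2}) or (\ref{m3}). The following work is related in method. The efficiency of three stage sampling for a single mean is due to Hall \cite{hall}, and optimal designs with few stages are computed by Hardwick and Stout \cite{hs}. Carpentier, Munos and Antos \cite{cma} give finite sample guarantees for adaptive allocation when the target is linear in the unknown means. Lee and Valiant \cite{lv} find the adaptive sample complexity of estimating a proportion in a population of coins, and Nguyen \cite{nguyen} compares adaptive and preassigned sampling for nested expectations. Our lower bounds follow Assouad's method \cite{assouad}, which has been used against adaptive designs in, e.g., \cite{acd}.

Section \ref{prelim} contains the definitions, some elementary inequalities and the order of the largest value of $Q$. In section \ref{lower} we prove the lower bounds, which hold for arbitrary estimators. The three stage design and the main theorem are in section \ref{design}. Section \ref{square} works out the example above, and section \ref{concl} concludes.

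\section{Preliminary results}\label{prelim}

The subsystems $S_1,\dots,S_n$ are connected in series, and $S_j$ consists of $n_j$ components in parallel, with $n_1\ge\dots\ge n_n\ge1$. Component $i$ of $S_j$ has unknown reliability $R_{ij}\in[0,1]$. Write
\[
q_{ij}=1-R_{ij},\qquad f_j=\prod_i q_{ij},\qquad \sigma_j=\sum_i R_{ij},\qquad F=\sum_j f_j .
\]
Then $R_j=1-f_j$ is the reliability of $S_j$, and $R=\prod_jR_j$ is that of the system. A component is \emph{perfect} if $R_{ij}=1$ and \emph{dead} if $R_{ij}=0$.

A test of a component is a Bernoulli observation with mean $R_{ij}$, independent of the earlier ones. A \emph{sequential design} with budget $T$ makes at most $T$ tests, each chosen from the earlier outcomes and an independent randomization. It is an \emph{$s$ stage design} if the tests are made in at most $s$ batches, the allocation of each batch depending only on the randomization and on the earlier batches. Every batch is counted. Thus the hybrid design of \cite{btt}, which nests one two stage scheme inside another, has up to four stages in this sense.

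An estimator $\hat R$ is any function of the outcomes and the randomization. Its \emph{maximal risk} is $\sup E(\hat R-R)^2$, the supremum being over all $(R_{ij})$. We denote by $\mathcal T_s(\eps)$ the least $T$ for which some $s$ stage design and some estimator have maximal risk at most $\eps^2$. One may assume $0\le\hat R\le1$. The risk is then continuous in $(R_{ij})$, so nothing changes if the values $0$ and $1$ are excluded. Exchanging success and failure transfers all the results to series--parallel systems.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are also absolute.

\subsection{Elementary inequalities}

For nonnegative $x_i,y_i$, expanding and telescoping give
\begin{equation}\label{tel}
\sum_i x_i\prod_{l\ne i}y_l\ \le\ \prod_i(y_i+x_i)-\prod_iy_i\ \le\ \sum_i x_i\prod_{l\ne i}(y_l+x_l).
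\end{equation}
We have $f_j\le e^{-\sigma_j}$ and $\prod_{l\ne j}R_l\le e^{1-F}$. The inequality $f\log(x/f)\le x$, taken at $x=(1+j)^{-2}$, gives $f_j\sigma_j\le 2f_j\log(1+j)+(1+j)^{-2}$. Hence
\begin{equation}\label{gibbs}
\sum_j\frac{f_j\sigma_j}{\log(1+j)}\le 2F+1 .
\end{equation}
For an integer $L\ge2$, which will be of order $\eps^{-2}$, put
\begin{equation}\label{phi}
K_j=2+\frac jL,\quad g_j=\frac{\log(LK_j)}{\log K_j}=1+\frac{\log L}{\log K_j},\quad G=\sum_jn_jg_j,\quad \Phi=LD+G .
\end{equation}

\begin{lemma}\label{size}
The quantity $Ln_jK_j^{1/2}\log(1+j)$ is at most $3G$ for $j>L$, and at most $3\Phi$ for every $j$.
\end{lemma}

\begin{proof}
Both $n_j$ and $g_j$ are nonincreasing, so $G\ge jn_jg_j$. If $j>L$, then $j\ge LK_j/3$. Moreover $g_j\ge\log(1+j)/\log K_j$ and $\log K_j\le K_j^{1/2}$. This proves the first claim. If $j\le L$, then $K_j\le3$ and the quantity is at most $\sqrt3\,L\Lambda$.
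\end{proof}

\subsection{The largest value of the bound $Q$}

In our notation the bound of \cite{btt} is given by
\[
\sqrt{TQ}=\sum_j\Big(\prod_{l\ne j}R_l\Big)\,f_j\sum_i\sqrt{R_{ij}/q_{ij}} .
\]
This expression extends continuously to $[0,1]^N$. The next statement explains the meaning of $D$. It is not needed for the main theorem.

\begin{proposition}\label{Qmax}
The supremum of $TQ$ over the component reliabilities is of order $D$.
\end{proposition}

\begin{proof}
In $f_j\sum_i\sqrt{R_{ij}/q_{ij}}$, the components with $q_{ij}\ge1/2$ contribute at most $f_j\sqrt{2n_j\sigma_j}$. If there are $u$ other components, they contribute at most $u2^{-(u-1)/2}\sqrt{f_j}\lesssim\sqrt{f_j}$. By the Cauchy--Schwarz inequality and (\ref{gibbs}),
\[
\sqrt{TQ}\lesssim e^{-F}\left(\sqrt{nF}+\sqrt{F\Lambda(2F+1)}\right)\lesssim\sqrt D .
\]
Conversely, let each subsystem have one component with failure probability $1/(2n)$, the others being dead. Then $\sqrt{TQ}\ge\sqrt n/4$. Next, fix $r\le n$ and take $q_{ij}=(2r)^{-1/n_j}$ for $j\le r$, all other components being perfect. For $j\le r$,
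\[
\sum_i\sqrt{R_{ij}/q_{ij}}=n_j\sqrt{(2r)^{1/n_j}-1}\ge\sqrt{n_r\log(1+r)} .
\]
Thus $\sqrt{TQ}\ge\sqrt{n_r\log(1+r)}/4$ for every $r$.
\end{proof}

\section{Lower bounds for the risk of the reliability estimate}\label{lower}

The maximal risk is at least the Bayes risk under any prior. In the priors below, every subsystem that is not mentioned consists of perfect components.

\subsection{A two point prior on each subsystem}

For each $j$, fix two vectors of component reliabilities for $S_j$, labelled $0$ and $1$. They may coincide. Draw the labels $\theta_j$ independently, with $P(\theta_j=1)=\pi_j\in(0,1/2]$. We use the following notation.
\begin{itemize}
\item $\Delta_j$ is the difference between the two values of $f_j$.
\item $\kappa_j<\infty$ bounds, for each component of $S_j$, the Kullback--Leibler divergence $\mathrm{KL}(P_0\|P_1)$ between the laws of one test under the labels $0$ and $1$.
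\item $T_j$ is the number of tests made on those components of $S_j$ at which the two vectors differ.
\end{itemize}

\begin{lemma}\label{assouad}
Suppose that $\sum_jEf_j\le1/16$. Consider any sequential design, any estimator and any set $J$ of subsystems.
\begin{enumerate}
\item[(a)] If $P(T_j>\tau_j)\le1/16$ for all $j\in J$, where $\tau_j\ge0$, then
\[
E(\hat R-R)^2\ge c\sum_{j\in J}\pi_j\Delta_j^2e^{-8\kappa_j\tau_j}.
\]
\item[(b)] If $|J|=r\ge1$, $\sum_{j\in J}ET_j\le t$, and $\pi_j\Delta_j^2\ge v$, $\kappa_j\le\kappa$ for $j\in J$, then
\[
E(\hat R-R)^2\ge c\,rv\,e^{-128\kappa t/r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given the randomization, the likelihood of the outcomes is a product of one factor for each subsystem. So the labels are independent a posteriori. Let $u_j$ and $V_j$ be the posterior mean and variance of $f_j$. The event $\mathcal E=\{\sum_ju_j\le1/2\}$ has probability at least $7/8$ by Markov's inequality. On $\mathcal E$, by (\ref{tel}), the posterior variance of $R$ is at least
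\[
\sum_jV_j\prod_{l\ne j}(1-u_l)^2\ge\frac14\sum_jV_j .
\]

Fix $j\in J$ and let $P_0$ denote probability given $\theta_j=0$. Let $Z$ be the log-likelihood ratio of label $0$ against label $1$ for the tests counted by $T_j$. Let $Z'$ be the same quantity for the first $\min(T_j,\lfloor\tau_j\rfloor)$ of these tests. Conditioning on the past at each test gives
\[
E_0Z'\le\kappa_j\tau_j,\qquad E_0e^{-Z'}\le1 .
\]
Since $\max(-Z',0)\le e^{-Z'}$, we get $E_0\max(Z',0)\le\kappa_j\tau_j+1$. Consequently each of the events
\[
\{T_j>\tau_j\},\qquad\{Z'>8(\kappa_j\tau_j+1)\},\qquad\{e^{-Z'}>8\}
\]
has $P_0$-probability at most $1/8$. Outside them $Z=Z'$, and the posterior odds $o=e^{-Z}\pi_j/(1-\pi_j)$ lie between $\pi_je^{-8\kappa_j\tau_j-8}$ and $8$. In that case
\[
V_j=\Delta_j^2\frac{o}{(1+o)^2}\ge\frac{e^{-8}}{81}\,\pi_j\Delta_j^2e^{-8\kappa_j\tau_j}.
\]
This inequality and $\mathcal E$ hold together with probability at least $\frac12\cdot\frac58-\frac18=\frac3{16}$. Summing over $J$ proves (a). For (b), take $\tau_j=16ET_j$ and use Markov's and Jensen's inequalities.
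\end{proof}

The divergence of a Bernoulli law of mean $q_0$ from one of mean $q_1$ is at most $(q_1-q_0)^2/(q_1(1-q_1))$. Given $0<b<a<1$, we say that the pair $(b,a)$ is \emph{spread} over $k$ components if they all have failure probability $q_0=b^{1/k}$ under label $0$ and $q_1=a^{1/k}$ under label $1$. Then $q_1-q_0\le q_1\log(a/b)/k$ and $q_1/(1-q_1)\le k/\log(1/a)$. So the divergence for one test is at most
\begin{equation}\label{spread}
\frac{\log^2(a/b)}{k\log(1/a)} .
\end{equation}

\subsection{Sequential designs}

The first bound rests on a familiar argument from the decision tree complexity of AND--OR formulas, cf.\ \cite{sw}.

\begin{proposition}\label{linear}
For every sequential design with budget $T\le N/16$, every estimator has maximal risk at least $1/8$.
\end{proposition}

\begin{proof}
In a first system, each $S_j$ has one perfect component, at an independent uniform position $I_j$, and the others are dead. Thus $R=1$. Draw $J$ independently with $P(J=j)=n_j/N$, and form a second system, with $R=0$, by making component $I_J$ of $S_J$ dead. Run the design on both systems with the same randomization. The runs agree unless the first one tests that component.

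Let $t_j$ be the number of tests on $S_j$ in the first run. Given the randomization and the other subsystems, the components of $S_j$ are tested in a fixed order until $I_j$ is found. Hence $I_j$ is found with probability at most
\[
\frac14+P(t_j>n_j/4)\le\frac14+\frac{4Et_j}{n_j}.
\]
The runs therefore differ with probability at most $1/4+4T/N\le1/2$. When they agree, the two squared errors add up to at least $1/2$. So one of the two Bayes risks is at least $1/8$.
\end{proof}

\begin{theorem}\label{lowseq}
There is an absolute $c>0$ such that, for every integer $L\ge8$ and every sequential design with budget $T\le c\Phi$, every estimator has maximal risk at least $c/L$.
\end{theorem}

\begin{proof}
Put $\Lambda_L=\max_{j\le\min(n,L)}n_j\log(1+j)$. Call an integer $d\ge1$ \emph{admissible} if $2^dL\le n$ and $64^d\le L$. For such $d$ let
\[
J_d=\{j:2^{d-1}L<j\le2^dL\},\qquad r_d=2^{d-1}L,\qquad k_d=n_{2^dL},
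\]
and put $H=\sum_dr_dk_d(\log L)/d$, the sum being over admissible $d$. We first check that
\begin{equation}\label{split}
\Phi\lesssim N+Ln+L\Lambda_L+H .
\end{equation}
Consider $G-N=\sum_jn_j\log L/\log K_j$. For $j\le2L$ we have $n_j\le\Lambda_L/\log(1+\min(j,L))$. Separating $j\le\sqrt L$ from $j>\sqrt L$ shows that these indices contribute $O(L\Lambda_L)$. For $2^dL<j\le2^{d+1}L$ we have $\log K_j\ge d\log2$. If $d$ is admissible, these indices contribute at most $3r_dk_d(\log L)/d$. If it is not, each of them contributes at most $6n_j$. Thus $G\lesssim N+L\Lambda_L+H$. Since $L\Lambda\le L\Lambda_L+3G$ by Lemma \ref{size}, (\ref{split}) follows.

It now suffices to prove the risk bound when $T$ is at most a small multiple of one of the four terms in (\ref{split}). The term $N$ is covered by Proposition \ref{linear}.

\emph{The term $Ln$.} Let $b=1/(32n)$, and let $a>b$ solve $(a-b)^2=a/L$. Then $a\le\max(2b,4/L)\le1/2$. In each subsystem, let one component have failure probability $b$ or $a$ according to the label, the others being dead. Take $\pi_j=b/(2a)$. Then
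\[
\sum_jEf_j\le\frac3{64},\qquad n\pi_j\Delta_j^2=\frac1{64L},
\]
and we may take $\kappa=2/L$. If $T\le Ln$, Lemma \ref{assouad}(b) gives a risk at least $c/L$.

\emph{The term $L\Lambda_L$.} Let $r\le\min(n,L)$ attain $\Lambda_L$. Put $a=1/(16r)$ and $b=ae^{-\sqrt{r/L}}$. For each $j\le r$, spread $(b,a)$ over all of $S_j$ and take $\pi_j=1/2$. Then $\sum_jEf_j\le1/16$ and $\Delta_j\ge\frac a2\sqrt{r/L}$, so $r\pi_j\Delta_j^2\ge1/(2048L)$. By (\ref{spread}) we may take $\kappa=r/(L\Lambda_L)$. If $T\le L\Lambda_L$, Lemma \ref{assouad}(b) again gives a risk at least $c/L$.

\emph{The term $H$.} Assume $H>0$. For each admissible $d$ put
\[
b_d=\frac{4^{-d}}{16L},\qquad a_d=\frac{8^d}{L}\le L^{-1/2}.
\]
For $j\in J_d$, spread $(b_d,a_d)$ over all of $S_j$ and take $\pi_j=b_d/a_d$. Then
\[
\sum_jEf_j\le\sum_d2r_db_d\le\frac1{16},\qquad r_d\pi_j\Delta_j^2\ge\frac{r_da_db_d}4=\frac{4^d}{128L}.
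\]
Since $\log(a_d/b_d)\le7d$ and $n_j\ge k_d$ on $J_d$, (\ref{spread}) allows $\kappa=98d^2/(k_d\log L)$ on $J_d$. If $T\le H/(128\cdot98)$, then some admissible $d$ satisfies
\[
\sum_{j\in J_d}ET_j\le\frac{r_dk_d\log L}{128\cdot98\,d}.
\]
Lemma \ref{assouad}(b), applied to $J_d$, gives a risk at least $c\,4^de^{-d}/L\ge c/L$.
\end{proof}

\subsection{One and two stage designs}

A component that fails with probability $\eps$ looks perfect until it has been tested about $1/\eps$ times. A two stage design with a smaller pilot must therefore make its last allocation without knowing which subsystems matter. The proof of part (b) below makes this precise.

\begin{theorem}\label{lowfew}
There is an absolute $c>0$ such that, for every integer $L\ge4096$, every estimator has maximal risk at least $c/L$ under
\begin{enumerate}
\item[(a)] any one stage design with budget $T\le NL$;
\item[(b)] any two stage design with budget $T\le cN\sqrt L$.
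\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=L^{-1/2}\le1/64$.

(a) The law of the allocation does not depend on the reliabilities, and some component receives at most $L$ tests on average. Give it failure probability $(1-\delta)/16$ or $1/16$ with equal probabilities, and make the rest of its subsystem dead. Apply Lemma \ref{assouad}(b) with $r=1$, $v=1/(512L)$, $\kappa=1/(15L)$ and $t=L$.

(b) If $N\le2n$ or $n_1>\delta N$, then $N\sqrt L\lesssim LD$ and Theorem \ref{lowseq} applies. So assume $N>2n$ and $n_1\le\delta N$. Assume also that $T\le\gamma N/\delta$, where $\gamma=1/512$.

The law of the first allocation does not depend on the reliabilities. In each $S_j$ with $n_j\ge2$, let $i_j$ be a component with the smallest expected number of first stage tests. Give it failure probability $\delta\xi_j$, where $\xi_j$ is a Bernoulli variable with mean
\[
\omega_j=\frac{n_j}{256\,\delta N}\le\frac1{256}.
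\]
Over the other $n_j-1$ components, spread the pair $(\frac12e^{-\sqrt\delta},\frac12)$, with $\pi_j=1/2$. All the $\xi_j$ and $\theta_j$ are independent. We put $\xi_j=0$ when $n_j=1$.

Given $\xi=(\xi_j)$, this is a prior of the kind considered in Lemma \ref{assouad}. We have $f_j\le\delta\xi_j/2$. By (\ref{spread}) we may take $\kappa_j=3\delta/n_j$, and $\Delta_j\ge\delta^{3/2}/4$ whenever $\xi_j=1$. Put $\tau_j=n_j/\delta$.

Let $x_j$ be the expected number of all tests on $S_j$ under the whole prior. Call $j$ \emph{light} if $n_j\ge2$ and $x_j\le4\gamma\tau_j$. The subsystems with $x_j>4\gamma\tau_j$ contain at most $N/4$ components, and those with $n_j=1$ contain fewer than $N/2$. Hence the light subsystems contain at least $N/4$ components.

Fix a light $j$. Markov's inequality gives $P(T_j>\tau_j)\le4\gamma$. Couple the experiments given $\xi_j=0$ and given $\xi_j=1$ so that only the outcomes of component $i_j$ can differ. Their first stages then differ with probability at most $\delta x_j/n_j\le4\gamma$. \emph{Since there are only two stages}, $T_j$ is determined by the first stage and the randomization. Thus the two conditional probabilities of $\{T_j>\tau_j\}$ differ by at most $4\gamma$, and
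\[
P(T_j>\tau_j\mid\xi_j=1)\le8\gamma=\frac1{64}.
\]
We also have
\[
E\Big(\sum_l\delta\xi_l/2\Bigm|\xi_j=1\Big)\le\frac\delta2+\frac1{512}\le\frac1{64}.
\]
By Markov's inequality, given $\xi_j=1$, with probability at least $1/2$ the vector $\xi$ satisfies both
\[
P(T_j>\tau_j\mid\xi)\le\frac1{16}\qquad\text{and}\qquad\sum_l\delta\xi_l/2\le\frac1{16}.
\]
For each $\xi$ satisfying the second condition, apply Lemma \ref{assouad}(a) to the set of light $j$ that have $\xi_j=1$ and satisfy the first condition. Here $\kappa_j\tau_j=3$. Averaging over $\xi$, we obtain
\[
E(\hat R-R)^2\gtrsim\sum_{j\ \mathrm{light}}\omega_j\delta^3\gtrsim\delta^2=\frac1L .\qedhere
\]
\end{proof}

\section{The three stage design for the parallel--series system}\label{design}

The first stage locates the good components of each subsystem. The second measures them, in order to find the subsystems that are likely to fail. The third allocates the tests used for the estimate.

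Fix integers $L\ge2$ and $1\le\ell\le L$. The choice $\ell=L$ will give the optimal three stage design, and $\ell=\lceil\sqrt L\rceil$ the optimal two stage design. With the notation (\ref{phi}), put
\[
B=\Phi+\frac{NL}{\ell},\qquad h_j=\lceil10g_j\rceil,\qquad\lambda_j=K_j^{1/10}\log(1+j).
\]

\begin{description}
\item[Stage 1.] Test every component three times. In $S_j$, let $A_j$ be the set of components that work in their first test, $C_j$ the set of those that work in their second test, and $U_j$ the number of those that work in their third test.

\item[Stage 2.] Test component $i$ of $S_j$ another $M'_{ij}$ times, where
\[
M'_{ij}=\begin{cases}h_j+\lceil\ell/|A_j|\rceil,&i\in A_j,\\ h_j,&i\notin A_j.\end{cases}
\]
If $Y_{ij}$ of these tests fail, compute
\[
\tilde f_j=\prod_i\frac{Y_{ij}+1}{M'_{ij}+1},\qquad w_j=L\tilde f_j\min\{\lambda_j,(5/4)^{U_j}\},\qquad W=\sum_jn_jw_j .
\]

\item[Stage 3.] Put $m_j=h_j+\lceil Bw_j/(B+W)\rceil$, and test component $i$ of $S_j$ another $M_{ij}$ times, where
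\[
M_{ij}=\begin{cases}m_j+\lceil L/|C_j|\rceil,&i\in C_j,\\ m_j,&i\notin C_j.\end{cases}
\]
With $\hat R_{ij}$ the proportion of successes in this stage alone, the estimate is
\[
\hat R=\prod_j\hat R_j,\qquad\hat R_j=1-\prod_i(1-\hat R_{ij}).
\]
\end{description}

Since $h_j\le11g_j$ and $N\le G$, the number of tests never exceeds
\begin{equation}\label{budget}
6N+22G+n(\ell+L)+B\le29B .
\end{equation}

Put $\varphi_j=1/(LK_j)$. The sizes $h_j\ge10$ are chosen so that $\varphi_j^{-1/h_j}\le K_j^{1/10}$. Together with $e^{\sigma_j}\le1/f_j$, this gives
\begin{equation}\label{slack}
\begin{aligned}
e^{\sigma_j/h_j}&\le K_j^{1/10}&&\text{if }f_j\ge\varphi_j,\\
f_je^{\sigma_j/h_j}&\le f_j^{1-1/h_j}\le\varphi_jK_j^{1/10}\le1/L&&\text{if }f_j<\varphi_j .
\end{aligned}
\end{equation}
When a single subsystem is considered we drop the index $j$ and write $p_i=R_{ij}$. Both $|A|$ and $|C|$ have second moment at most $\sigma+\sigma^2$.

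\begin{lemma}\label{pilot}
We have $EW\lesssim B(1+F)$. Moreover, if $f_j>0$, then
\[
E\frac1{w_j}\le\frac1{Lf_j}\left(\frac1{\lambda_j}+e^{-\sigma_j/5}\right).
\]
\end{lemma}

\begin{proof}
The variable $U$ is independent of $\tilde f$, and
\[
E(5/4)^U\le e^{\sigma/4},\qquad E(4/5)^U\le e^{-\sigma/5}.
\]
If $Y$ is binomial with parameters $M$ and $q>0$, the standard identity $E\frac{M+1}{Y+1}=\frac{1-(1-q)^{M+1}}q$ holds. Conditioning on $A$ therefore gives $E(1/\tilde f)\le1/f$, and the second claim follows.

Given $A$, the factors of $\tilde f$ are independent, with means $q_i+p_i/(M_i'+1)\le e^{-p_i/2}$. For $i\in A$ we have $p_i/(M'_i+1)\le|A|/\ell$. Applying (\ref{tel}) to the factors indexed by $A$ gives
\[
E(\tilde f\mid A)\le\prod_{i\in A}q_i\prod_{i\notin A}\Big(q_i+\frac{p_i}h\Big)+\frac{|A|^2}\ell e^{(1-\sigma)/2}.
\]
The components belong to $A$ independently, with probabilities $p_i$. So the first term has expectation
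\[
\prod_i\big(p_iq_i+q_i(q_i+p_i/h)\big)=f\prod_i(1+p_i/h)\le fe^{\sigma/h}.
\]
In $w$, bound the minimum by $\lambda$ for the first term and by $(5/4)^U$ for the second. As $(\sigma+\sigma^2)e^{-\sigma/4}$ is bounded, (\ref{slack}) yields
\[
Ew_j\lesssim L\lambda_jK_j^{1/10}(f_j+\varphi_j)+L/\ell .
\]
By Lemma \ref{size}, $n_jL\lambda_jK_j^{1/10}\le3\Phi$. Also
\[
n_jL\lambda_jK_j^{1/10}\varphi_j=n_jK_j^{-4/5}\log(1+j)\le n_jg_jK_j^{-4/5}\log K_j\le n_jg_j .
\]
Summing over $j$ gives $EW\lesssim\Phi F+G+NL/\ell\lesssim B(1+F)$.
\end{proof}

\begin{lemma}\label{sub}
Let $v_j$ be the conditional variance of $\hat R_j$ given the first two stages. Then
\[
Ev_j\lesssim\frac{1+F}L\,f_j\left(1+\frac{\sigma_j}{\log(1+j)}\right).
\]
\end{lemma}

\begin{proof}
Put $y_i=q_i^2$ and $x_i=p_iq_i/M_i$. Then $v=\prod_i(y_i+x_i)-\prod_iy_i=v'+v''$, where
\begin{align*}
v'&=\Big[\prod_{i\in C}(y_i+x_i)-\prod_{i\in C}y_i\Big]\prod_{i\notin C}(y_i+x_i),\\
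v''&=\Big[\prod_{i\notin C}(y_i+x_i)-\prod_{i\notin C}y_i\Big]\prod_{i\in C}y_i .
\end{align*}
Since $M_i\ge2$, we have $y_i+x_i\le q_ie^{-p_i/2}$. For $i\in C$ we have $x_i\le q_i|C|/L$. Hence, by (\ref{tel}),
\[
Ev'\le\frac fL\,e^{(1-\sigma)/2}\,E|C|^2\lesssim\frac fL .
\]

If $f=0$, a perfect component belongs to $C$ and $v''=0$. Suppose that $f>0$. Then
\[
v''=f^2\Big[\prod_{i\notin C}\Big(1+\frac{p_i}{q_im}\Big)-1\Big].
\]
The number $m$ is independent of $C$, and the components lie outside $C$ independently, with probabilities $q_i$. The denominators $q_i$ therefore cancel on averaging:
\begin{equation}\label{cancel}
E(v''\mid m)=f^2\Big[\prod_i\Big(1+\frac{p_i}m\Big)-1\Big]\le f^2\big(e^{\sigma/m}-1\big).
\end{equation}
Recall that $m\ge h$. If $f<\varphi$, then (\ref{slack}) gives $Ev''\le f^2e^{\sigma/h}\le f/L$.

If $f\ge\varphi$, we use $e^{\sigma/m}-1\le\sigma e^{\sigma/h}/m$ instead. Restore the index $j$ and put $W_j=W-n_jw_j$, which is independent of $w_j$. By the definition of $m_j$,
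\[
\frac1{m_j}\le\frac{1+W_j/B}{w_j}+\frac{n_j}B,\qquad\text{and}\qquad\frac{n_j}B\le\frac1{L\log2}.
\]
Lemma \ref{pilot} now gives
\[
Ev''_j\lesssim\frac{f_j}L\left[(1+F)\left(\frac{\sigma_je^{\sigma_j/h_j}}{\lambda_j}+\sigma_je^{\sigma_j/h_j-\sigma_j/5}\right)+f_j\sigma_je^{\sigma_j/h_j}\right].
\]
The fraction in the parentheses is at most $\sigma_j/\log(1+j)$, by (\ref{slack}). The other two expressions in $\sigma_j$ are bounded, because $h_j\ge10$ and $f_j\le e^{-\sigma_j}$.
\end{proof}

\begin{theorem}\label{upper}
The design above makes at most $29(\Phi+NL/\ell)$ tests. For all component reliabilities, $\hat R$ is unbiased and $\Var(\hat R)\le C/L$, with $C$ an absolute constant.
\end{theorem}

\begin{proof}
The number of tests was bounded in (\ref{budget}). Given the first two stages, the $\hat R_{ij}$ are independent and unbiased. So $\hat R$ is conditionally unbiased, with conditional variance $\prod_j(R_j^2+v_j)-\prod_jR_j^2$. Since $0\le\hat R_j\le1$, we have $R_j^2+v_j\le R_j$. By (\ref{tel}), the conditional variance is at most
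\[
\sum_jv_j\prod_{l\ne j}R_l\le e^{1-F}\sum_jv_j .
\]
Lemma \ref{sub} and (\ref{gibbs}) then give
\[
\Var(\hat R)\lesssim\frac{e^{-F}(1+F)^2}L\lesssim\frac1L .\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $n\ge1$, $n_1\ge\dots\ge n_n\ge1$ and $0<\eps\le1/4$, and let $D$ be given by (\ref{D}). Then (\ref{m1}), (\ref{m2}) and (\ref{m3}) hold with absolute constants. The upper bounds are attained by unbiased estimators, and the lower bounds hold for all estimators.
\end{theorem}

\begin{proof}
For $L\asymp\eps^{-2}$ with $L\ge2$, the three right hand sides are respectively of the orders
\[
NL,\qquad LD+N\sqrt L,\qquad\Phi .
\]
For the last one, note that multiplying $L$ by a constant changes $\log L$ and each $\log K_j$ by at most a constant factor.

For the upper bounds take $L=\lceil C\eps^{-2}\rceil$, with $C$ large.

\emph{Three stages.} Apply Theorem \ref{upper} with $\ell=L$, and use $N\le\Phi$.

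\emph{Two stages.} Take $\ell=\lceil\sqrt L\rceil$. In a first batch, test each component of $S_j$ exactly $3+h_j+\ell$ times. This provides all the outcomes that Stages 1 and 2 can request, so Stage 3 becomes the second batch. Since $g_j\lesssim\sqrt L$, the total budget is $O(LD+N\sqrt L)$.

\emph{One stage.} Test every component $L$ times. The outcomes form $L$ independent trials of the whole system. The product estimator is the conditional expectation, given the component totals, of the proportion of successful trials. It is therefore unbiased, with variance at most $1/(4L)$.

For the lower bounds, let $c$ be a constant valid in both Theorems \ref{lowseq} and \ref{lowfew}, and take $L=\lfloor c/(2\eps^2)\rfloor$. If $L\ge4096$, then $c/L>\eps^2$, and these theorems give
\[
\mathcal T_1(\eps)\gtrsim NL,\qquad\mathcal T_2(\eps)\gtrsim N\sqrt L,\qquad\mathcal T_2(\eps)\ge\mathcal T_3(\eps)\ge\mathcal T_\infty(\eps)\gtrsim\Phi\ge LD .
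\]
Otherwise $\eps$ is bounded below by an absolute constant. As $n_j\log(1+j)\le jn_j\le N$, we have $D\le2N$, and all three right hand sides are of order $N$. Proposition \ref{linear} then applies, because $\eps^2<1/8$.
\end{proof}

\section{Application to square systems}\label{square}

Take $n$ subsystems of $n$ components, so that $N=n^2$. Let $\rho_s$ be the infimum of the maximal risk over all estimators and all $s$ stage designs with budget $T=tN$. Let $Q^*$ be the supremum of $Q$. By Proposition \ref{Qmax}, $Q^*\asymp(\log n)/(tn)$ for $n\ge2$.

\begin{corollary}
There are absolute constants $c,C,C_0>0$ such that the following holds for $n\ge C_0$.
\begin{enumerate}
\item[(a)] If $C_0\le t\le(\log n)/C_0$, then
\[
\rho_1\asymp\frac1t,\qquad\rho_2\asymp\frac1{t^2},\qquad n^{-1+c/t}\le\rho_\infty\le\rho_3\le n^{-1+C/t}.
\]
\item[(b)] If $t\ge\log n$, then $\rho_\infty\asymp\rho_3\asymp Q^*$.
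\end{enumerate}
\end{corollary}

\begin{proof}
Here $D\asymp n\log n$. Put $K=2+n\eps^2$. For $j\ge n/\sqrt K$ we have $2+j\eps^2\ge\sqrt K$, and there are at most $n/\log K$ smaller indices. Hence $\sum_{j\le n}1/\log(2+j\eps^2)\asymp n/\log K$, and (\ref{m3}) becomes
\begin{equation}\label{sq}
\mathcal T_3(\eps)\asymp\mathcal T_\infty(\eps)\asymp\frac{n\log n}{\eps^2}+N\left(1+\frac{\log(1/\eps)}{\log(2+n\eps^2)}\right).
\end{equation}
For $\eps^2=n^{-1+x}$ with $1/\log n\le x\le1/2$, the second term is of order $N/x$. The first is of order $Nn^{-x}\log n\le N/x$. Taking $x=c/t$ and $x=C/t$ gives the bounds on $\rho_\infty$ and $\rho_3$ in (a). The orders of $\rho_1$ and $\rho_2$ follow from (\ref{m1}) and (\ref{m2}), since $Dt\lesssim N$ in this range. For $\eps^2\lesssim1/n$, the first term of (\ref{sq}) dominates up to a constant, which gives (b).
\end{proof}

In the range (a), the ratio $\rho_\infty/Q^*$ is at least a constant times $e^{cy}/y$, where $y=(\log n)/t$. It tends to infinity when $t=o(\log n)$. Thus the higher order terms of the variance, which are negligible in \cite{btt} because the system is fixed, correspond to a real obstruction for large systems. No choice of design or estimator removes it.

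Finally, for $\eps=n^{-1/4}=N^{-1/8}$ and $n\ge256$, formulas (\ref{m1}), (\ref{m2}) and (\ref{sq}) give
\[
\mathcal T_1\asymp N^{5/4},\qquad\mathcal T_2\asymp N^{9/8},\qquad\mathcal T_3\asymp\mathcal T_\infty\asymp N .
\]

\section{Conclusion}\label{concl}

For the maximal mean squared error, and up to absolute constants, three stages achieve everything that sequential allocation can achieve on a parallel--series system. Two stages do not in general. The proof has three main ingredients:
\begin{itemize}
\item a bound on the posterior variance, subsystem by subsystem, which is valid for every sequential design;
\item the cancellation (\ref{cancel}), by which a single preliminary test is enough, on average, to neutralize the components whose failure probability is small;
\item baseline sample sizes $h_j$, large enough to control the higher order terms of the variance and small enough to be matched by a lower bound.
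\end{itemize}
The constants have not been optimized, and those of the lower bounds are very small. We do not claim that the design attains $Q$ to first order at a given system, which is the aim of \cite{btt}. We leave open whether a bounded number of stages suffices for general coherent systems, or for estimating a small failure probability with prescribed relative error.

\end{document}
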